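\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[most]{tcolorbox}
\tcbset{breakable}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\D}{\mathcal D_n}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ep}{\varepsilon}

\title{\textbf{Extremal cycle structure of best-response dynamics in random games with paired payoffs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider random $n\times n$ bimatrix games in which each payoff matrix has i.i.d.\ continuous entries, and each entry of one matrix is paired with one entry of the other. Different pairs are independent, but the deterministic pairing and the joint law within each pair are arbitrary. This family contains the independent, symmetric, antisymmetric, zero-sum and common-interest games studied by Karelas, Lugosi and Zhang. We show that four of their estimates are extremal over the whole family. In every paired game, the expected number of best-response cycles, pure equilibria included, is at least $\frac12\log n-O(\log\log n)$ and at most $(\frac12+o(1))n$. The longest cycle has length $O(\sqrt n)$ in probability, and with high probability some best-response path has length at least $(1-o(1))\log n/\log\log n$. We also construct unrestricted couplings of two i.i.d.\ matrices showing that each of the four bounds can fail outside the family.
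\end{abstract}

\section{Introduction}

Two players who alternate best responses in a finite game eventually repeat a cycle of strategies. In a random game, the number and the lengths of these cycles depend on how the two payoff matrices are related. Karelas, Lugosi and Zhang \cite{KLZ} analysed five relations: $\bm A$ has i.i.d.\ entries, and $\bm B$ is an independent copy of $\bm A$ or one of $\pm\bm A$, $\pm\bm A^{\mathsf T}$. In their list, the expected number of cycles is never below $(\frac12+o(1))\log n$, and the longest cycle never exceeds the order $\sqrt n$.

Transposition is only one of $(n^2)!$ ways to rearrange a matrix. Could another rearrangement steer the dynamics into fewer cycles, or into a much longer one? We prove that none can. We also prove that common-interest games have asymptotically the most cycles and the shortest longest path.

\subsection{Paired payoffs and the best-response digraph}

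\begin{tcolorbox}
\begin{definition}
A random $n\times n$ game $(\bm A,\bm B)$ is \emph{paired} if the entries of $\bm A$ have a common continuous law, the entries of $\bm B$ have a common continuous law, and there is a deterministic bijection $\pi$ of $[n]^2$ for which the $n^2$ random vectors
\[
(a_{\pi(i,j)},\,b_{i,j}),\qquad (i,j)\in[n]^2,
\]
are independent. The laws of these vectors may depend on $(i,j)$ and on $n$.
\end{definition}
\end{tcolorbox}

Examples include the five classes of \cite{KLZ}, every signed rearrangement $b_{i,j}=\pm a_{\pi(i,j)}$ with a common sign, and games with i.i.d.\ cells whose two payoffs are continuous and correlated in any way.

As in \cite{KLZ}, the \emph{best-response digraph} $\D$ has parts $R=\{r_1,\dots,r_n\}$ and $C=\{c_1,\dots,c_n\}$. It contains the arc $(r_i,c_j)$ when $b_{i,j}$ is the largest entry of its row, and the arc $(c_j,r_i)$ when $a_{i,j}$ is the largest entry of its column. Almost surely every outdegree is one, and the $2$-cycles are the pure Nash equilibria.

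We write $T_n$ for the number of cycles, $2\ell_{\max}$ for the length of the longest cycle, and $L_n$ for the number of arcs in the longest path with distinct vertices. The number of distinct vertices on the walk started at $y$ is denoted by $\zeta_y$.

\subsection{Overview of results and related work}

Table \ref{tab} lists our bounds. The last column names a class in which the bound is attained, by results of \cite{KLZ} and, for $\zeta_y$, of \cite{Hei}. The bounds on $\EE T_n$ and $L_n$ have the best leading constants, and the other two have the best order.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
\toprule
Quantity & Bound for every paired game & Theorem & Attained by\\
\midrule
$\EE T_n$ & $\ge\frac12\log n-O(\log\log n)$ & \ref{thm:lower} & independent\\
$\EE T_n$ & $\le(\frac12+o(1))n$ & \ref{thm:upper} & common-interest\\
$\zeta_y$, for fixed $y$ & $O_{\PP}(\sqrt n)$ & \ref{thm:time} & independent\\
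$2\ell_{\max}$ & $O_{\PP}(\sqrt n)$ & \ref{thm:cycle} & independent\\
$L_n$ & $\ge(1-o(1))\log n/\log\log n$ w.h.p. & \ref{thm:path} & common-interest\\
\bottomrule
\end{tabular}
\caption{Extremal behavior among paired games.}\label{tab}
\end{table}

The arguments of \cite{KLZ} compute the probability of a prescribed cycle or path. A general paired game has no symmetry under relabeling of strategies, and we have no such formulas for it. Its cycle counts can also be very different: one permutation of the columns produces more than $n/8$ cycles of length four in expectation (Proposition \ref{prop:four}). We work instead with the walk itself.

The main result, Theorem \ref{thm:lower}, rests on a dichotomy. If the walk often repeats well before time $\sqrt n$, then there are many cycles, because no cycle can attract many starting points that quickly. Otherwise, the walk makes $n^{1/2-o(1)}$ special steps. The $k$-th of them returns to the start with probability at least about $1/n$, and these returns contribute about $1/k$ to the expected cycle count.

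\medskip\noindent\textbf{Independent payoffs and random mappings.}
With independent payoffs, $\D$ is the random bipartite mapping of Jaworski \cite{Jaw}. Heinrich et al.\ \cite{Hei} found the limit law, on the scale $\sqrt n$, of the time needed to reach a cycle. Non-uniform mappings have been studied with independent choices by Aldous and Pitman \cite{AP}, and with exchangeable in-degrees by Hansen and Jaworski \cite{HJ}. Proposition \ref{prop:coupling} borrows from the latter the idea of choosing the in-degrees first.

\medskip\noindent\textbf{Correlated payoffs.}
Dependence between the two payoffs of the same cell is studied by Rinott and Scarsini \cite{RS}, by Pangallo, Heinrich and Farmer \cite{PHF}, and by Mimun, Quattropani and Scarsini \cite{MQS}. The square two-player versions of these models are paired games with $\pi$ the identity. Our theorems therefore give general bounds for two questions raised in \cite{KLZ}, on correlated payoffs and on convergence time. Revealing payoffs only when the dynamics needs them is a standard technique; see \cite{ACH,MQS}.

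\medskip\noindent\textbf{Entry permutations.}
Viewing the transpose as one entry permutation among many is an idea from random matrix theory; see Popa \cite{Popa}. We know of no earlier results on best responses under general entry permutations.

\subsection{Probabilistic tools and asymptotic notation}

Throughout, $n$ is large, and all estimates are uniform over paired games. We put
\[
\lambda=\lceil\log^2 n\rceil .
\]
An event is \emph{negligible} if its probability is $n^{-\omega(1)}$. Its complement holds \emph{with overwhelming probability} (w.o.p.). A union of polynomially many negligible events is negligible. We use the Chernoff bounds in the following form, obtained by comparison with independent trials.

\begin{tcolorbox}
\begin{lemma}\label{lem:trials}
Consider adaptively chosen trials, each decided before the next begins. If each succeeds with conditional probability at least $p$, then the probability that $k$ trials take place and fewer than $pk/2$ of the first $k$ succeed is at most $e^{-pk/8}$. If each succeeds with conditional probability at most $p$, then the probability that more than $2pk$ of the first $k$ succeed is at most $e^{-pk/3}$.
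\end{lemma}
\end{tcolorbox}

\section{Exploring a paired game}

\subsection{Costs and queries}

In the complete bipartite digraph, let $(r_i,c_j)$ carry the payoff $b_{i,j}$ and let $(c_j,r_i)$ carry $a_{i,j}$. If the arc $f=(f^-,f^+)$ carries a payoff $x$ with distribution function $F$, its \emph{cost} is $\xi_f=-n\log F(x)$. Costs are exponential with mean $n$. The arc $\beta(v)$ of $\D$ that leaves $v$ is the cheapest arc out of $v$. Its cost $M(v)$ is exponential with mean $1$.

The pairing gives each arc $f$ a \emph{twin} $f^*$. Let $z(f)$ be the tail of $f^*$; it lies in the part opposite to $f^-$. Define
\[
\tau(u,v)=\frac1n\,\bigl|\{f: f^-=u,\ z(f)=v\}\bigr|,\qquad \tau(u,Q)=\sum_{v\in Q}\tau(u,v).
\]
The matrix $\tau$ is symmetric and its rows sum to $1$. Hence the set
\[
N(Q)=Q\cup\{u:\tau(u,Q)>1/\lambda\}
\]
has at most $(\lambda+1)|Q|$ elements.

A \emph{query} of $v$ reveals $\beta(v)$, its cost, and the cost of its twin. These two arcs become \emph{exposed}; arcs that are not exposed are \emph{hidden}. A \emph{history} is the record of an adaptive sequence of queries. We write $Q$ for the current set of queried vertices, and set $m(v)=M(v)$ for $v\in Q$ and $m(v)=0$ otherwise.

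A history is \emph{regular} if $|Q|\le n/\lambda^4$ and $m\le\lambda$ everywhere. Our explorations never make more than $n/\lambda^4$ queries. We abandon an exploration as soon as a query returns $M(v)>\lambda$, without moving along $\beta(v)$. This has probability at most $2ne^{-\lambda}$, which is negligible.

\begin{tcolorbox}
\begin{lemma}\label{lem:basic}
Conditionally on a regular history, the following hold.
\begin{enumerate}
\item The hidden pairs are independent. The pair $\{f,f^*\}$ has its original law conditioned on $\{\xi_f>m(f^-),\ \xi_{f^*}>m(z(f))\}$, an event of probability at least $1-2\lambda/n$.
\item A hidden arc costs at most $\lambda$ with probability at most $2\lambda/n$. For $0\le s\le\lambda$, any $n$ or fewer hidden arcs from distinct pairs all cost more than $s$ with probability at least $e^{-2s}$.
\item If $v\notin Q$, then the $(1-\tau(v,Q))n$ arcs $f$ out of $v$ with $z(f)\notin Q$ are hidden, and their pairs have their original laws.
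\end{enumerate}
\end{lemma}
\end{tcolorbox}

\begin{proof}
Once the exposed costs are fixed, the answers say only that each hidden arc out of a queried vertex $v$ costs more than $m(v)$. Each of these restrictions involves a single pair, which gives Part 1. A hidden arc therefore costs at most $s$ with probability at most $s/(n-2\lambda)$, and Part 2 follows. In Part 3, neither arc of the pair has a queried tail.
\end{proof}

The \emph{walk from $y$} is given by $v_0=y$ and $v_{i+1}=\beta(v_i)^+$. Its \emph{step} $i$ goes from \emph{position} $i$ to position $i+1$. To \emph{follow} the walk is to query $v_0,v_1,\dots$ in turn. A step is \emph{fresh} if its arc was hidden just before the step.

\subsection{Open vertices}

Given a history, call $v$ \emph{$s$-open} if $v\notin N(N(Q))$ and every exposed arc out of $v$ costs more than $s$. In particular, open vertices are unqueried. Just before a step from $v$, define
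\begin{equation}\label{eq:S}
S=N(N(Q\cup\{v\}))\cup\{\text{tails of exposed arcs}\},\qquad |S|\le2\lambda^2(|Q|+1).
\end{equation}
If the step is fresh, ends outside $S$, and uses an arc whose twin costs more than $s$, then it ends at an $s$-open vertex.

The next lemma lets us steer the walk from an open vertex, whatever the joint law within the pairs.

\begin{tcolorbox}
\begin{lemma}\label{lem:steer}
Let $0\le s<s'\le\lambda$. Condition on a regular history in which $v$ is $s'$-open.
\begin{enumerate}
\item If $f$ is a hidden arc out of $v$ with $m(z(f))\le s$, then
\[
\PP\bigl(\beta(v)=f,\ \xi_f\le s',\ \xi_{f^*}>s\bigr)\ge\frac{s'-s}{2n}\,e^{-2s'}.
\]
\item With probability at least $\frac14(s'-s)e^{-2s'}$, the step from $v$ is fresh and ends at an $s$-open vertex.
\end{enumerate}
\end{lemma}
\end{tcolorbox}

\begin{proof}
Under the original law,
\begin{equation}\label{eq:gap}
\PP(\xi_f\le s',\ \xi_{f^*}>s)\ge\PP(\xi_f\le s')-\PP(\xi_{f^*}\le s)\ge\frac{s'-s}{2n}.
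\end{equation}
This event implies the conditioning event of Lemma \ref{lem:basic}(1), so its conditional probability is no smaller. Independently, all other arcs out of $v$ cost more than $s'$ with probability at least $e^{-2s'}$. This proves Part 1. For Part 2, sum over the arcs with $z(f)\notin Q$ and $f^+\notin S$. There are at least $n-n/\lambda-|S|\ge n/2$ of them.
\end{proof}

A long walk meets many open vertices. For a later application we allow a few \emph{side queries}, made adaptively between the steps.

\begin{tcolorbox}
\begin{lemma}\label{lem:open}
Let $1\le s\le10\log\log n$, $n^{1/3}\le t\le n^{2/3}$ and $\gamma=e^{-4s}/100$. Starting from the empty history, follow the walk from $y$ for $\min(t,\zeta_y)$ steps, with at most $\gamma t$ side queries. W.o.p., if $\zeta_y\ge t$, then at least $\gamma t$ of $v_0,\dots,v_{t-1}$ are $s$-open just before the step from them.
\end{lemma}
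\end{tcolorbox}

\begin{proof}
Put $p=e^{-2s}$. Call a step \emph{clean} if it is fresh and the twin of its arc costs more than $s$. Apply Lemma \ref{lem:basic}(2) to the twins of the hidden arcs out of the current vertex. It shows that each step is clean or non-fresh with conditional probability at least $p$.

We argue on the event $\zeta_y\ge t$. Let $a$ and $b$ be the numbers of non-fresh and of clean steps. By Lemma \ref{lem:trials}, w.o.p.\ $a+b\ge pt/2$, so $b\ge pt/4$ or $a\ge pt/4$.

Suppose that $a\ge pt/4$. A fresh step exposes one arc whose tail is not the current vertex, a non-fresh step exposes none, and a side query exposes at most two arcs. So at most $t-a+2\gamma t$ of the $t$ distinct vertices have an exposed outgoing arc when their turn comes. At least $a-2\gamma t\ge pt/5$ have none. The step from such a vertex must be fresh, so it is clean with conditional probability at least $p$. In both cases we obtain, w.o.p., $b\ge p^2t/10=10\gamma t$.

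By \eqref{eq:S} and Lemma \ref{lem:basic}(2), a step is fresh and ends in $S$ with conditional probability $O(\lambda^3t/n)\le\gamma/2$. W.o.p.\ at most $\gamma t$ steps do so. Discard these steps, the steps followed by a side query, and the last step. At least $\gamma t$ clean steps remain, and each ends at an $s$-open vertex.
\end{proof}

\subsection{Hitting probabilities}\label{sec:hit}

We now show that twins cannot funnel the walk toward a given vertex.

Let $t\le\sqrt n$. Condition on a regular history with at most $t$ queries, possibly none, and let $W$ be the set of tails of its exposed arcs. Thus $W$ contains the queried vertices and $|W|\le2t$. Follow the walk from $y$ without side queries. Stop after $t$ steps, or on reaching $W$ or a previously visited vertex. Let $Q_j$ be the queried set just before step $j$.

Every non-fresh step $i$ uses the twin of the arc of a unique earlier fresh step $j$. If moreover $v_i\notin N(Q_j\cup\{v_j\})$, we draw a \emph{link} from position $j$ to position $i+1$. Each position has at most one incoming and one outgoing link, so the positions split into \emph{chains}. The \emph{initial chain} is the one containing position $0$. The \emph{depth} of a position is the number of links before it in its chain. The chain and the depth of a position are known on arrival there.

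A link out of position $j$ requires the event
\[
\mathcal E_j=\bigl\{z(\beta(v_j))\notin N(Q_j\cup\{v_j\})\ \text{ and }\ \beta(v_j)^*\in\D\bigr\}.
\]

\begin{tcolorbox}
\begin{lemma}\label{lem:hit}
In this setting, the following hold for every vertex $w$.
\begin{enumerate}
\item W.o.p.\ every position has depth at most $\lambda$.
\item The probability that the walk is at $w$ at a position outside the initial chain is $O(t\lambda^3/n)$.
\item If $y$ is uniform in $C$ and independent of the game and the history, then the probability that the walk visits $w$ at all is $O(t\lambda^3/n)$.
\end{enumerate}
\end{lemma}
\end{tcolorbox}

\begin{proof}
\textbf{Part 1.} Condition on the history before step $j$. By Lemma \ref{lem:basic}(3), the probability that some arc $f$ out of $v_j$ has $z(f)\notin Q_j$ and $\xi_{f^*}\le1/2$ is at most $1/2$. Suppose that the query returns an arc $f$ with $\xi_{f^*}>1/2$ and $z(f)\notin N(Q_j\cup\{v_j\})$. By Lemma \ref{lem:basic}(3) at $z(f)$, the conditional probability that $f^*\in\D$ is then at most $e^{-(1-1/\lambda)/2}\le0.7$. Hence $\mathcal E_j$ has conditional probability at most $0.5+0.5\cdot0.7=0.85$.

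Apply this at the successive positions of a chain, which are stopping times. The probability that some chain has $\lambda$ links is at most $t\cdot0.85^{\lambda}$.

\textbf{Part 2.} Let $h_d(w)$ be the probability of being at $w$ at a position of depth $d$ outside the initial chain, and put $h_d=\max_wh_d(w)$.

Such a position of depth $0$ is reached in one of two ways. The first is a fresh step, and some fresh step ends at $w$ with probability at most $2t\lambda/n$. The second is along an arc $(u,w)$ of cost at most $\lambda$ that was exposed at a step $j$ with $u\in N(Q_j\cup\{v_j\})$. Before step $j$ we know the set
\[
U_j=\{u\in N(Q_j\cup\{v_j\}):\ (u,w)\text{ is hidden and }z(u,w)=v_j\}.
\]
For each $u\in U_j$, the arc $(u,w)$ costs at most $\lambda$ with conditional probability at most $2\lambda/n$. The sets $U_j$ are disjoint, and their union has at most $2t(\lambda+1)$ elements. Therefore $h_0=O(t\lambda^2/n)$.

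To reach $w$ at depth $d\ge1$ along $(u,w)$, the walk must first take a step $j$ from the fixed vertex $z(u,w)$, at depth $d-1$, with $u\notin N(Q_j\cup\{v_j\})$. Just before that step, $(u,w)$ is one of at least $(1-1/\lambda)n$ arcs out of $u$ whose costs are conditionally i.i.d. So it belongs to $\D$ with conditional probability at most $1/((1-1/\lambda)n)$. Summing over the $n$ choices of $u$ gives
\begin{equation}\label{eq:rec}
h_d\le(1-1/\lambda)^{-1}h_{d-1}.
\end{equation}
Thus $\sum_{d\le\lambda}h_d=O(t\lambda^3/n)$, and Part 1 handles larger depths.

\textbf{Part 3.} The proof of \eqref{eq:rec} also applies to the initial chain, for which the probability at depth $0$ is at most $1/n$. The initial chain thus contributes $O(\lambda/n)$.
\end{proof}

\section{Total cycle count}

\subsection{The lower bound}

We first show that early repetition forces many cycles.

\begin{tcolorbox}
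\begin{lemma}\label{lem:early}
If $y$ is uniform in $C$ and $t\le\sqrt n$, then
\[
\PP(\zeta_y\le t)^2=O\bigl(t^2\lambda^3/n\bigr)\,\EE T_n .
\]
\end{lemma}
\end{tcolorbox}

\begin{proof}
For a cycle $\Gamma$ of $\D$, let $\phi_\Gamma$ be the fraction of $y\in C$ with $\zeta_y\le t$ whose walk ends in $\Gamma$. By the Cauchy--Schwarz inequality,
\[
\PP(\zeta_y\le t)^2=\Bigl(\EE\sum_\Gamma\phi_\Gamma\Bigr)^2\le\EE T_n\cdot\EE\sum_\Gamma\phi_\Gamma^2 .
\]
The last expectation is the probability that the walks from two independent uniform points both have at most $t$ vertices and end in the same cycle. Use the exploration of the first walk as the history in Section \ref{sec:hit}. The second walk must then reach $W$ within $t$ steps. By Lemma \ref{lem:hit}(3), this has probability $O(t^2\lambda^3/n)$.
\end{proof}

\begin{tcolorbox}
\begin{theorem}\label{thm:lower}
In every $n\times n$ paired game,
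\[
\EE T_n\ge\tfrac12\log n-O(\log\log n).
\]
\end{theorem}
\end{tcolorbox}

\begin{proof}
We may assume that $\EE T_n\le\log n$. Put
\[
t=\lfloor\sqrt n/\lambda^4\rfloor,\qquad\rho=2\log\lambda .
\]
For $y$ uniform in $C$, Lemma \ref{lem:early} gives
\begin{equation}\label{eq:survive}
\PP(\zeta_y\le t)=O(\lambda^{-2}).
\end{equation}

For each arc $f$ with tail in $R$, use \eqref{eq:gap} and continuity to choose $s_f\le\rho+2$ such that
\[
\PP(\xi_f\le s_f,\ \xi_{f^*}>\rho)=1/n .
\]
Call $f$ \emph{flagged} if this event occurs. Call it \emph{good} if it is flagged and every other arc out of $f^-$ costs more than $\rho+2$. Good arcs belong to $\D$.

For $y\in C$, start from the empty history and follow the walk for $\min(t,\zeta_y)$ steps. Step $i\ge1$ is a \emph{mark} if its arc is good and steps $i-1$ and $i$ are both fresh. Let $k_i$ be one plus the number of marks before step $i$.

\medskip\noindent\textbf{Step 1: counting cycles by marks.}
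Call $y$ a \emph{root of order $k$} if its walk has a mark $i$ with $v_{i+1}=y$ and $k_i=k$. Then $y$ lies on a cycle $\Gamma$. The last two steps around $\Gamma$ are fresh, so neither of their arcs has its twin on $\Gamma$. These two arcs are therefore also consecutive fresh steps of the walk from any other root on $\Gamma$, and they give a mark of that walk.

Consequently, if $\Gamma$ contains $q$ roots, each has order at least $q$, and the reciprocals of their orders sum to at most $1$. This gives
\begin{equation}\label{eq:roots}
T_n\ge\sum_{y\in C}\sum_i\frac1{k_i}\,\mathbf 1\{i\text{ is a mark and }v_{i+1}=y\}.
\end{equation}

\medskip\noindent\textbf{Step 2: closing the cycle.}
Condition on the history before a step $i$ from $v_i\in R$, and suppose that step $i-1$ was fresh. Let $\Pi$ be the conditional probability that all arcs out of $v_i$ cost more than $\rho+2$. For a hidden arc $f$ out of $v_i$, independence gives, in conditional probabilities,
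\[
\PP(f\text{ is good})=\Pi\cdot\frac{\PP(f\text{ is flagged})}{\PP(\xi_f>\rho+2)} .
\]
By Lemma \ref{lem:basic}(1), this is always at most $(1+O(\lambda/n))\Pi/n$. If $m(z(f))\le\rho$, then being flagged implies the conditioning event, so
\begin{equation}\label{eq:good}
\PP(f\text{ is good})\ge\Pi/n .
\end{equation}

Call step $i$ \emph{clear} if, just before it, the arc $(v_i,y)$ is hidden and $m(z(v_i,y))\le\rho$. At a clear step, the conditional probability of a mark is at most $(1+O(\lambda/n))\Pi$, while that of a mark ending at $y$ is at least $\Pi/n$. Since $k_i$ is known before the step, \eqref{eq:roots} yields, with $y$ now uniform in $C$,
\begin{equation}\label{eq:harm}
\EE T_n\ge\bigl(1-O(\lambda/n)\bigr)\,\EE\sum_{i\text{ clear mark}}\frac1{k_i}.
\end{equation}

\medskip\noindent\textbf{Step 3: there are many marks.}
Suppose that the walk is at a $(\rho+6)$-open vertex. Apply Lemma \ref{lem:steer}(2) once or twice, according to parity, lowering the level by $2$ each time. With probability $\Omega(\lambda^{-8})$, the walk arrives by a fresh step at a $(\rho+2)$-open vertex of $R$. There $\Pi\ge e^{-2(\rho+2)}$, and \eqref{eq:good} applies to at least $n/2$ arcs. So a mark occurs within three steps with probability $\Omega(\lambda^{-12})$.

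Start such a trial at each $(\rho+6)$-open position $i\le t-3$ that is at least three steps after the start of the previous trial. By Lemma \ref{lem:open}, w.o.p.\ there are $\Omega(t\lambda^{-8})$ trials if $\zeta_y\ge t$. By Lemma \ref{lem:trials} and \eqref{eq:survive}, there are at least $t\lambda^{-21}$ marks with probability $1-O(\lambda^{-2})$.

\medskip\noindent\textbf{Step 4: almost all marks are clear.}
The vertices of the initial chain form an initial segment of $y,G(y),G^2(y),\dots$, where $G(v)$ is the head of $\beta(v)^*$. All these vertices lie in $C$, and $\tau$ vanishes on $C\times C$. If we query this sequence alone, Lemma \ref{lem:basic}(3) shows that each new vertex has $M>\rho$ with conditional probability $e^{-\rho}=\lambda^{-2}$. Together with Lemma \ref{lem:hit}(1), this shows that with probability $1-O(1/\lambda)$,
\begin{equation}\label{eq:init}
\text{the initial chain has at most $\lambda+1$ positions, all with $M\le\rho$.}
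\end{equation}

Let $S_j$ be the set \eqref{eq:S} at step $j$, and let
\[
Z_j=\{v\in R:\ z(v,y)=v_l\text{ for a position $l\le j$ outside the initial chain}\}.
\]
Both sets are known before step $j$. We have $|S_j|=O(t\lambda^2)$, and Lemma \ref{lem:hit}(2) gives $\EE|Z_j|=O(t\lambda^3)$. By Lemma \ref{lem:basic}(2), except with probability $O(t^2\lambda^4/n)=O(\lambda^{-4})$,
\begin{equation}\label{eq:avoid}
\text{no fresh step $j$ ends in $S_j\cup Z_j$.}
\end{equation}

Assume \eqref{eq:init} and \eqref{eq:avoid}. Let $i$ be a mark such that position $i-1$ is outside the initial chain, and put $u=z(v_i,y)$. If $u$ is unqueried before step $i$, then the step is clear. Otherwise, as $v_i\notin Z_{i-1}$, the vertex $u$ occurs in the initial chain, at a position before $i-1$. So $m(u)\le\rho$. If $(v_i,y)$ were exposed, it would have been exposed by the query of $u$, which would put $v_i$ in $S_{i-1}$. The step is therefore clear in this case too. Hence at most $\lambda+1$ marks are not clear.

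\medskip
By Steps 3 and 4, with probability $1-O(1/\lambda)$ the sum in \eqref{eq:harm} is at least
\[
\sum_{\lambda+2\le k\le t\lambda^{-21}}\frac1k=\tfrac12\log n-O(\log\log n).
\]
The theorem follows.
\end{proof}

\subsection{The upper bound}

\begin{tcolorbox}
\begin{theorem}\label{thm:upper}
In every $n\times n$ paired game, $\EE T_n\le\bigl(\frac12+O(\log^{-2}n)\bigr)n$.
\end{theorem}
\end{tcolorbox}

\begin{proof}
Use Section \ref{sec:hit} with the empty history and $t=\lfloor n^{1/3}\rfloor$. If $y$ lies on a cycle of length at most $t$, then its walk returns to $y$, unless it is abandoned. A return outside the initial chain has probability $O(t\lambda^3/n)$. A return within the initial chain requires $\mathcal E_0$.

Put $\theta=1-1/\lambda$, and let $f$ be an arc out of $y$ with $z(f)\notin N(\{y\})$. For $f$ and $f^*$ both to lie in $\D$, the arc $f$ must beat the $n-1$ other arcs out of $y$. Also $f^*$ must beat at least $\theta n$ arcs out of $z(f)$ whose twins do not leave $y$. All these competitors lie in distinct pairs. By the Cauchy--Schwarz inequality, the probability is at most
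\[
\EE e^{-\theta(\xi_f+\xi_{f^*})}\le\EE e^{-2\theta\xi_f}\le\frac1{2\theta n}.
\]
So $\PP(\mathcal E_0)\le1/(2\theta)$, and the expected number of vertices on cycles of length at most $t$ is at most $(1+O(1/\lambda))n$. Each cycle has at least two vertices, and at most $2n/t$ cycles are longer than $t$.
\end{proof}

\section{Cycle and path lengths}

\subsection{Time to complete a cycle}

We need to know that few vertices of the walk have a large minimum cost.

\begin{tcolorbox}
\begin{lemma}\label{lem:squares}
Let $n^{1/3}\le t\le n^{2/3}$. W.o.p., if $\zeta_y\ge t$, then $M(v_i)>14$ for at most $t/10$ indices $i<t$.
\end{lemma}
\end{tcolorbox}

\begin{proof}
Write $M_i=M(v_i)$ and $\sigma_i=\sum_{j<i}\tau(v_i,v_j)M_j$. Before step $i$, at least $0.9n$ arcs $f$ out of $v_i$ are hidden. By Lemma \ref{lem:basic}(1), each costs more than $x$ with conditional probability at most $e^{(m(z(f))-x)/n}$. So $M_i>x$ with conditional probability at most $e^{\sigma_i-0.9x}$.

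It follows that $\eta_i=\min\{\lambda,(0.9M_i-\sigma_i)_+\}$ has conditional second moment at most $2$. By Azuma's inequality, w.o.p.\ $\sum_{i<t}\eta_i^2\le3t$. Also, w.o.p.\ $0.9M_i\le\sigma_i+\eta_i$ for all $i$.

Put $\Sigma=\sum_{i<t}M_i^2$. Since $\tau$ is symmetric with row sums $1$,
\[
\sum_iM_i\sigma_i\le\frac12\sum_{j<i}\tau(v_i,v_j)(M_i^2+M_j^2)\le\frac\Sigma2 .
\]
Therefore $0.9\Sigma\le\Sigma/2+\sqrt{3t\Sigma}$, which gives $\Sigma\le19t$. Finally, $19/14^2<1/10$.
\end{proof}

\begin{tcolorbox}
\begin{theorem}\label{thm:time}
There is an absolute constant $\kappa>0$ such that, in every $n\times n$ paired game, for every vertex $y$ and every $K\ge1$,
\[
\PP(\zeta_y\ge K\sqrt n)\le e^{-\kappa K^2}+n^{-\omega(1)}.
\]
\end{theorem}
\end{tcolorbox}

\begin{proof}
Put $t=\lceil K\sqrt n\rceil$. By monotonicity we may assume that $t\le n^{2/3}$, since the bound is negligible at the end of this range. Let $\gamma$ be the constant of Lemma \ref{lem:open} for $s=18$. Start a trial at position $i\in[\gamma t/2,t-3]$ if $v_i$ is $18$-open, at most $i/10$ earlier vertices have $M>14$, and no trial started at position $i-1$. By Lemmas \ref{lem:open} and \ref{lem:squares}, w.o.p.\ there are at least $\gamma t/5$ trials if $\zeta_y\ge t$.

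At a trial, consider the $n\lfloor i/2\rfloor$ continuations $v_i\to x\to v_j$ with $j<i$ and $j\equiv i\pmod2$. Discard those with $x\in S$ or $z(v_i,x)\in Q$; this removes $o(n)$ values of $x$. Also discard those for which $z(x,v_j)$ is $v_i$ or an earlier vertex with $M>14$. Each vertex is the tail of $n$ arcs, so this removes at most $n(i/10+1)$ continuations. At least $ni/4$ remain.

For a remaining continuation, apply Lemma \ref{lem:steer}(1) to $(v_i,x)$ with $(s,s')=(16,18)$. On the resulting event, $x$ is $16$-open, $(x,v_j)$ is hidden, and $m(z(x,v_j))\le14$. Apply the lemma again with $(s,s')=(14,16)$. The continuation thus has probability at least $e^{-68}/n^2$.

The continuations are disjoint events, and each forces $\zeta_y\le i+2<t$. So every trial forces $\zeta_y<t$ with conditional probability $\Omega(t/n)$. The probability that $\gamma t/5$ trials all fail to do so is $e^{-\Omega(t^2/n)}$.
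\end{proof}

\subsection{Longest cycle length}

A union bound over $y$ in Theorem \ref{thm:time} gives only $\ell_{\max}=O_{\PP}(\sqrt{n\log n})$. To remove the logarithm, we show that a long cycle can be cut in many places. Call an arc $f$ of $\D$ \emph{loose} if $\xi_f\le5$ and
\[
f^*\notin\D\quad\text{or}\quad\tau(f^-,z(f))>1/2 .
\]
The second alternative is needed for cycles that contain the twins of all their arcs, such as the self-mirror cycles of symmetric games in \cite{KLZ}.

\begin{tcolorbox}
\begin{lemma}\label{lem:loose}
There is an absolute constant $\kappa_1>0$ such that w.o.p.\ every cycle of length $t\ge\sqrt n$ has at least $\kappa_1t$ loose arcs.
\end{lemma}
\end{tcolorbox}

\begin{proof}
By Theorem \ref{thm:time}, w.o.p.\ no cycle is longer than $n^{2/3}$. Fix $y$ and $t\in[\sqrt n,n^{2/3}]$, and let $\gamma$ correspond to $s=5$ in Lemma \ref{lem:open}. Follow the walk from $y$. At each of the first $\lfloor\gamma t\rfloor$ vertices $v$ that are $5$-open, query $v$ and then, if it is unqueried, $u=z(\beta(v))$. This decides whether $\beta(v)$ is loose.

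Let $Q$ be the queried set before $v$. As $v\notin N(N(Q))$, at least $n/2$ arcs $f$ out of $v$ have $z(f)\notin N(Q)$. By Lemma \ref{lem:steer}(1), with probability at least $e^{-10}/2$ the arc $\beta(v)$ is one of these, costs at most $5$, and has a twin costing more than $3$.

On this event, the arc is loose if $\tau(v,u)>1/2$. Otherwise $\tau(u,Q\cup\{v\})\le2/3$, and Lemma \ref{lem:basic}(3) gives $M(u)\le3$ with conditional probability at least $1-e^{-1}$. In that case the twin is not in $\D$.

Each trial therefore yields a loose arc with probability at least $e^{-10}/4$. Lemmas \ref{lem:open} and \ref{lem:trials} show that w.o.p., if $\zeta_y\ge t$, then $\Omega(t)$ of the first $t$ arcs are loose. Take a union bound over $y$ and $t$.
\end{proof}

\begin{tcolorbox}
\begin{theorem}\label{thm:cycle}
There is an absolute constant $\kappa_2>0$ such that, in every $n\times n$ paired game and for every $K\ge3$,
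\[
\PP(2\ell_{\max}\ge K\sqrt n)=O\bigl(e^{-\kappa_2K^2}\bigr)+n^{-\omega(1)}.
\]
\end{theorem}
\end{tcolorbox}

\begin{proof}
Let $\D^f$ be the digraph of cheapest outgoing arcs after $f$ and $f^*$ are deleted from the complete bipartite digraph. It is independent of $(\xi_f,\xi_{f^*})$, and it contains every other arc of $\D$. Call $(f,j)$ a \emph{cut} if $\min(\xi_f,\xi_{f^*})\le5$ and $\D^f$ contains a path of length $j$ from $f^+$ to a vertex $u$ satisfying
\begin{equation}\label{eq:end}
u=f^-\quad\text{or}\quad\tau(u,f^-)>1/2 .
\end{equation}
Let $Y_j$ be the number of arcs $f$ for which $(f,j)$ is a cut.

Let $g$ be a loose arc of a cycle $\Gamma$ of length $t\ge K\sqrt n$. If $g^*$ is not on $\Gamma$, then $(g,t-1)$ is a cut. If $g^*$ is on $\Gamma$, then $\tau(g^-,z(g))>1/2$. Deleting $g$ and $g^*$ leaves two paths, each running from the head of one of these arcs to the tail of the other. The longer path gives a cut $(f,j)$ with $f\in\{g,g^*\}$ and $t/3\le j\le t$. Each cut arises from at most two loose arcs. By Lemma \ref{lem:loose}, w.o.p.\ the existence of $\Gamma$ implies
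\begin{equation}\label{eq:cuts}
\sum_{K\sqrt n/3\le j\le2n}\frac{Y_j}j\ge\frac{\kappa_1}2 .
\end{equation}

We next bound $\EE Y_j$. The cost condition has probability at most $10/n$ and is independent of $\D^f$. W.o.p.\ all arcs of $\D^f$ cost at most $\lambda$. Independently, $f$ and $f^*$ both cost more than $\lambda$ with probability at least $1/2$, and then $\D=\D^f$. So, up to a negligible term, the required path is at most twice as likely in $\D^f$ as in $\D$.

In $\D$, a path of length $j$ from $y=f^+$ requires $\zeta_y>j$ and has a unique endpoint $u$. Since the rows of $\tau$ sum to $1$, at most two choices of $f^-$ satisfy \eqref{eq:end}. Thus, for $j\ge\sqrt n$, Theorem \ref{thm:time} gives
\[
\EE Y_j\le\frac{40}n\sum_y\PP(\zeta_y>j)+n^{-\omega(1)}\le80e^{-\kappa j^2/n}+n^{-\omega(1)}.
\]
The sum in \eqref{eq:cuts} therefore has expectation $O(e^{-\kappa K^2/18})+n^{-\omega(1)}$. Markov's inequality completes the proof.
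\end{proof}

\subsection{Longest path length}

\begin{tcolorbox}
\begin{theorem}\label{thm:path}
Fix $0<\ep<1$. In every $n\times n$ paired game, w.o.p.
\[
L_n\ge(1-\ep)\frac{\log n}{\log\log n}.
\]
\end{theorem}
\end{tcolorbox}

\begin{proof}
Let $k=\lceil(1-\ep)\log n/\log\log n\rceil$. We make $\lfloor n^{1-\ep/2}\rfloor$ trials of at most $k$ queries each, so $|Q|\le n/\lambda^4$ throughout. A trial starts at a $1$-open vertex, which exists by \eqref{eq:S}. It follows the walk as long as its $j$-th vertex is $(1-j/k)$-open, and it succeeds if this holds for $j=1,\dots,k$. Open vertices are unqueried, so a success gives a path of length $k$.

By Lemma \ref{lem:steer}(2), each trial succeeds with conditional probability at least
\[
(4e^2k)^{-k}=n^{-1+\ep+o(1)}.
\]
The probability that all trials take place and fail is at most $\exp(-n^{\ep/2+o(1)})$.
\end{proof}

\section{Examples}

\subsection{Many short cycles}

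In each of the five classes of \cite{KLZ}, the expected number of $4$-cycles is at most $\frac12+o(1)$. This feature does not extend to paired games.

\begin{tcolorbox}
\begin{proposition}\label{prop:four}
Let $n$ be even, let $\sigma$ be an involution of $[n]$ without fixed points, and let $\bm A$ have i.i.d.\ continuous entries. If $b_{i,j}=a_{i,\sigma(j)}$, then the expected number of $4$-cycles in $\D$ exceeds $n/8$.
\end{proposition}
\end{tcolorbox}

\begin{proof}
Call an entry of $\bm A$ a peak if it is the largest in its row and in its column. If $a_{i,j}$ is a peak, then $c_j\to r_i\to c_{\sigma(j)}$ in $\D$. So peaks in both of the columns $j$ and $\sigma(j)$ give a $4$-cycle.

Fix two cells in distinct rows and columns. Both are peaks exactly when one of them is the largest of the $4n-4$ entries in these rows and columns, and the other is the largest of the $2n-1$ entries in its own row and column. Hence two given columns both contain peaks with probability
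\[
n(n-1)\cdot\frac2{(4n-4)(2n-1)}>\frac14 .
\]
There are $n/2$ sets $\{j,\sigma(j)\}$.
\end{proof}

\subsection{Unrestricted couplings}

It is not enough for our theorems that each matrix separately has i.i.d.\ entries.

\begin{tcolorbox}
\begin{proposition}\label{prop:coupling}
There are two couplings of matrices $\bm A$ and $\bm B$, each matrix having i.i.d.\ uniform entries, with the following properties.
\begin{enumerate}
\item In the first, $T_n=1$, and $\ell_{\max}/n\to1-1/e$ in probability.
\item In the second, $L_n\le2$, and $T_n/n\to1-1/e$ in probability.
\end{enumerate}
\end{proposition}
\end{tcolorbox}

\begin{proof}
Let $d_1,\dots,d_n$ be the fiber sizes of a uniform random map $[n]\to[n]$, and let $I=\{i:d_i\ge1\}$. By the classical occupancy estimate, $|I|/n\to1-1/e$ in probability.

On $\{r_i,c_i:i\in I\}$ place a single alternating cycle for Part 1, or $|I|$ disjoint $2$-cycles for Part 2. Since $\sum_{i\in I}(d_i-1)=n-|I|$, we can give every remaining vertex an arc into this set so that $r_i$ and $c_i$ both have in-degree $d_i$. The resulting digraphs have the stated properties.

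Now relabel $R$ and $C$ by independent uniform permutations. Given the multiset of its fiber sizes, the map $R\to C$ is then uniform, because relabelings act transitively on such maps. The multiset has the law of that of a uniform map, so the map $R\to C$ is uniform. The same holds for the map $C\to R$. Finally, draw $\bm B$ and $\bm A$ from the i.i.d.\ law conditioned on having their row maxima and column maxima, respectively, at the positions given by these maps.
\end{proof}

\section{Concluding remarks}

Among paired games, independent payoffs give asymptotically the smallest expected number of cycles and the largest order of cycle length. Common interests give asymptotically the largest expected number of cycles and the shortest longest path. We leave three questions open.
\begin{enumerate}
\item \emph{Finer lower bounds.} Theorem \ref{thm:lower} concerns the expectation. Is $T_n\ge(\frac12-o(1))\log n$ with high probability? Can the error term in the expectation be reduced to $O(1)$?
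\item \emph{Longest path.} Theorem \ref{thm:time} gives $L_n=O_{\PP}(\sqrt{n\log n})$. Is the logarithm removable, as it is for cycles?
\item \emph{Wider dependence.} Do the bounds hold when $\bm A$ and $\bm B$ are jointly Gaussian, each with i.i.d.\ entries, and have an arbitrary cross-covariance?
\end{enumerate}

\end{document}
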